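\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Tstar}{T^{\ast}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dnu}{\,\mathrm{d}\nu}

\title{\textbf{Dynamic prediction intervals for survival times\\ in cohorts that change over time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction intervals for censored survival times are usually justified by assuming independent and identically distributed subjects. Carvisiglia, Ranciati and Signorelli (2026) proved asymptotic coverage of landmark intervals under this assumption, together with a common censoring distribution and a convergent working model. We add a sequential calibration step that requires none of the three. Event times, longitudinal covariates and the working model may change arbitrarily from one subject to the next. The censoring hazard is bounded, but it is unknown and may drift or depend on longitudinal markers. Among the first $n$ subjects, censored ones included, the proportion whose true event time is covered differs from the nominal level by at most a term of order $n^{-1/2}+(D_n+V_n)/n$. Here $D_n$ counts the subjects whose follow-up is still open, and $V_n$ is the total variation of the censoring hazard across subjects. A matching lower bound shows that all three terms have the optimal order. When the cohort changes slowly, the coverage of each new subject, conditional on the past, also converges to the nominal level. The identically distributed setting is a special case.
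\end{abstract}
\noindent\textbf{Keywords:} conformal prediction; dynamic prediction; survival analysis; distribution drift; censoring weights; minimax rate.

\section{Introduction}

A dynamic prediction interval (PI) gives a range for the event time of a subject who is event-free at a landmark time, using the measurements collected up to that time. The cohorts from which such intervals are computed often recruit for many years. Over that period the case mix changes, treatments improve, prediction models are replaced, and retention rises or falls. An interval calibrated on earlier subjects then need not cover later ones.

Conformal methods for censored outcomes were introduced by \citet{candes} for Type I censoring. They have since been extended to general right-censoring \citep{davidov,qin,sesia}, life history data \citep{mao} and dependent lifetimes \citep{bladt}. Two papers on dynamic prediction are closest to ours. \citet{crs} calibrate a landmark survival model by the bootstrap and inverse probability of censoring weighting (IPCW). Their Theorem~1 states that marginal coverage tends to $1-\alpha$, provided censoring is independent of the outcome and covariates and the working model converges. \citet{haps} allow censoring to depend on the covariate history. Their coverage bound is linear in the error of an estimated censoring distribution, or involves the product of that error with the error of an outcome model. Both papers assume independent and identically distributed (iid) subjects.

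For uncensored outcomes, online conformal prediction removes the iid assumption. It adjusts the nominal level in response to past errors and controls the proportion of errors on any data sequence \citep{gibbs,pid}. This can be combined with guarantees for individual predictions when the data are well behaved \citep{abb}, and such individual guarantees have also been studied under drift \citep{liang}. There are versions for delayed feedback \citep{ding} and for feedback observed with known probabilities \citep{wzs}.

Censoring hides errors with probabilities that are unknown, depend on the event time, and may themselves drift. Estimating them is costly. If their total variation over $n$ subjects is $V$, the usual bias--variance calculation for a window of $w$ subjects gives an error of order $w^{-1/2}+wV/n$, which is at best $(V/n)^{1/3}$.

In this paper we do not try to estimate these probabilities consistently. Each uncensored subject instead receives a bounded weight, computed from the censoring experience of the subjects who come next. The individual weights are noisy, but their errors add up to a martingale plus a term that is linear in the drift. The weights rest on IPCW \citep{robins}, on the use of repeated trials to estimate an inverse probability \citep{neu}, and on Bernstein polynomials as used in Bernoulli factories \citep{keane,nacu}.

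We make two contributions. The first is a finite-sample coverage theorem for right-censored outcomes with no assumption on the event times, the covariates or the working model. We are not aware of an earlier result of this kind with an unknown censoring distribution. The same theorem gives the limit obtained by \citet{crs}, conditionally on the past and for slowly changing cohorts. The second contribution is a lower bound that matches the finite-sample rate up to a constant. Section~2 describes the method and states the theorems, Section~3 specializes them to three scenarios, and Section~4 discusses their limits. The proofs are in the supplementary material that follows the references.

\section{Methods}

\subsection{Problem setup and data structure}

Fix a landmark $\ell$, a horizon $\tau\in(\ell,\infty)$ and a level $\alpha\in(0,1)$. We consider the subjects who are observed and event-free at $\ell$, and number them $i=1,2,\ldots$ in the order in which they reach it. Subject $i$ has baseline covariates $\boldsymbol X_i$, a longitudinal history $\boldsymbol{\mathcal Y}_{i,\ell}$, an event time $T_i>\ell$ and a censoring time $C_i>\ell$.

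We replace $T_i$ by $\min(T_i,\tau)$ throughout, and report an interval containing $\tau$ as unbounded on the right. Coverage of the truncated time is then equivalent to coverage of the original one, so event times need not be bounded. The observed outcome is
\[
\Tstar_i=\min(T_i,C_i),\qquad \delta_i=\I\{T_i\le C_i\}.
\]

The PI for subject $i$ is issued on the calendar date on which that subject reaches the landmark. We treat these dates as fixed. Let $m(i)\le i-1$ be the number of subjects who reached the landmark at least $\tau-\ell$ earlier, so that their records are closed. The largest \emph{backlog} is
\[
D_n=\max_{i\le n}\{i-1-m(i)\}.
\]
For a dataset whose follow-up has ended, we process the subjects one at a time with $m(i)=i-1$, so that $D_n=0$.

Let $\cF_0\subset\cG_1\subset\cF_1\subset\cG_2\subset\cdots$ be $\sigma$-fields. The field $\cG_i$ contains the covariates, marker path, event time and candidate intervals of subject $i$, and $\cF_i$ also contains $C_i$. Nothing is assumed about the law of the variables in $\cG_i$. In particular, $T_i$ may depend on earlier subjects and on the interval issued. The only standing assumption is a form of censoring positivity.

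\begin{assumption}[Bounded censoring hazard]\label{ass}
For a known $g\in(0,1)$, there are an atomless measure $\nu$ on $(\ell,\tau)$ of mass at most $\Lambda=\log(1/g)$ and $\cG_i$-measurable random functions $\lambda_i:(\ell,\tau)\to[0,1]$ such that
\[
\Prob(C_i\ge t\mid\cG_i)=\exp\Bigl(-\int_\ell^t\lambda_i\dnu\Bigr),\qquad \ell<t\le\tau .
\]
\end{assumption}

Neither $\nu$ nor the $\lambda_i$ are known. To allow for marker-dependent censoring, the analyst may choose a \emph{state} $y_i(s)\in\{1,\ldots,K\}$, such as the category of the latest marker value. The state is $\cG_i$-measurable and is observed for $s\le\Tstar_i$. The default is $K=1$.

We say that subject $i$ \emph{occupies} the cell $(s,y)$ if $s<\Tstar_i$ and $y_i(s)=y$. The $r$th \emph{predecessor} of subject $j$ at $s$ is the $r$th most recent subject before $j$ who occupies $(s,y_j(s))$, if there is one. Let $\lambda_j^-(s)$ be the value $\lambda_i(s)$ for the first predecessor $i$, and zero if there is none. The \emph{censoring variation} is
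\begin{equation}\label{eq:V}
V_n=\sum_{j=1}^n\int_\ell^{\Tstar_j}|\lambda_j-\lambda_j^-|\dnu .
\end{equation}
It appears in our bounds, but the algorithm does not use it. Under a common independent censoring distribution and $K=1$, we have $V_n\le\Lambda$ for every $n$.

\subsection{Working dynamic prediction model}

For each subject, a working method supplies candidate intervals $\widehat C_i(a)\subset[\ell,\tau]$, $a\in[0,1]$. They shrink as $a$ increases, with the conventions $\widehat C_i(0)=[\ell,\tau]$ and $\widehat C_i(1)=\emptyset$. They may depend in any way on $(\boldsymbol X_i,\boldsymbol{\mathcal Y}_{i,\ell})$ and on the available data of earlier subjects. Examples are the level-$(1-a)$ intervals from Algorithm~1 of \citet{crs}, and naive inversion of a survival function fitted by Penalized Regression Calibration \citep{prc}.

The conditional miscoverage curve of the working method and its calibration error are
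\[
p_i(a)=\Prob\{T_i\notin\widehat C_i(a)\mid\cF_{i-1}\},\qquad
\varepsilon_i=\sup_{a\in[0,1]}|p_i(a)-a| .
\]
Our algorithm selects a level $\alpha_i$ and issues $\widehat C_i(\alpha_i)$. Write
\[
e_i=\I\{T_i\notin\widehat C_i(\alpha_i)\},\qquad Q_m=\sum_{i=1}^m(e_i-\alpha).
\]
The proportion of the first $n$ subjects whose true event time is covered is $1-\alpha-Q_n/n$. Because of censoring, $Q_n$ is not observed.

\subsection{Sequential conformal prediction algorithm}

The weights use a fixed function $F$ that turns a sequence of coin flips into an unbiased estimate of the inverse success probability. Choose $f\in C^\infty[0,1]$ with $f(p)=1/p$ on $[g,1]$. Expand it as $f=\sum_{d\ge0}f_d\mathcal T_d$ in the Chebyshev polynomials shifted to $[0,1]$. For $d\ge1$, let $P_d$ be the polynomial of degree at most $d$ that satisfies
\[
\E P_d\{\mathrm{Bin}(d^4,p)/d^4\}=\mathcal T_d(p)\qquad\text{for all }p\in[0,1].
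\]
For a binary sequence $b$, put
\begin{equation}\label{eq:F}
F(b_1,b_2,\ldots)=f_0+\sum_{d\ge1}f_d\,P_d\Bigl(\frac{b_1+\cdots+b_{d^4}}{d^4}\Bigr).
\end{equation}
Lemma~\ref{lem:F} shows that $F$ is well defined and bounded.

The coin flips for subject $i$ are \emph{flags} $B_{i,1},B_{i,2},\ldots$. At each follow-up time, flag $r$ watches the $r$th later subject who is at risk in the same state as $i$. The flag is lowered if that subject is censored at that time.

Levels are set through the map
\[
\kappa(z)=\min\bigl[1,\max\{0,\ \alpha-\operatorname{sign}(z)(|z|-1)_+\}\bigr].
\]
It is non-increasing and $1$-Lipschitz. It equals $\alpha$ on $[-1,1]$, zero on $[2,\infty)$ and one on $(-\infty,-2]$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Sequential conformal dynamic prediction}

\smallskip
All flags start at one. For $i=1,2,\ldots$, perform the following steps.

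\smallskip
\textbf{Step 1.} For each newly closed record $j\le m(i)$ with $\delta_j=0$, and for each $r\ge1$, set to zero the $r$th flag of the $r$th predecessor of $j$ at time $\Tstar_j$, if that predecessor exists.

\smallskip
\textbf{Step 2.} Let $B_{k,r,m}$ be the value of flag $r$ of subject $k$ after records $1,\ldots,m$ have been processed. For $m=m(i)$, compute
\[
W_{k,m}=\delta_kF(B_{k,1,m},B_{k,2,m},\ldots),\qquad
\widehat Q_m=\sum_{k=1}^mW_{k,m}(e_k-\alpha).
\]

\textbf{Step 3.} Count the open records at their nominal levels:
\[
Z_i=\widehat Q_{m(i)}+\sum_{m(i)<j<i}(\alpha_j-\alpha).
\]

\textbf{Step 4.} Set $\alpha_i=\kappa(Z_i/\sqrt i)$ and return $\widehat C_i(\alpha_i)$.
}}
\medskip

Step 2 needs $e_k$ only for uncensored subjects. Step 3 is the delay compensation of \citet{smith}. Step 4 is a saturating feedback rule of the kind used by \citet{gibbs} and \citet{pid}, with a central zone in which the working interval is left unchanged.

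A common censoring distribution may also have atoms. In that case we order tied censoring times at random and place events before censorings at a tie. This amounts to stretching each atom into an interval over which its censorings are spread uniformly. The flags depend only on the resulting order, and Assumption~\ref{ass} holds on the stretched scale whenever $\Prob(C_i\ge\tau)\ge g$.

We can now state the main result.

\begin{theorem}[Coverage in a changing landmark population]\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~1 has the following properties, where $c$ depends only on $g$ and the chosen $f$.

\smallskip\noindent
\textup{(a)} For every $n\ge1$ and $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\max_{m\le n}\Bigl|\sum_{i=1}^m\bigl[\I\{T_i\in\widehat C_i(\alpha_i)\}-(1-\alpha)\bigr]\Bigr|
\le D_n+c\,(\sqrt{nx}+V_n).
\]
Moreover, $\E\max_{m\le n}|Q_m|\le D_n+c\,(\sqrt n+\E V_n)$.

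\smallskip\noindent
\textup{(b)} For every $n\ge1$,
\[
\sum_{i=1}^n\E|\alpha_i-\alpha|\le2\sum_{i=1}^n\E\varepsilon_i+c\,(\sqrt n+\E V_n+K^2).
\]

\noindent
\textup{(c)} Let $K$ be fixed, and suppose that, as $n\to\infty$,
\begin{itemize}
\item[\textup{(C1)}] $D_n=o(\sqrt n)$ and $\max_{0\le m\le n}(V_{m+\lceil\sqrt n\rceil}-V_m)=o_p(\sqrt n)$;
\item[\textup{(C2)}] $\sum_{n-L\sqrt n\le i\le n}\|p_i-p_n\|_\infty=o_p(\sqrt n)$ for every $L>0$;
\item[\textup{(C3)}] $\sup_{|a-a'|\le\eta_n}|p_n(a)-p_n(a')|=o_p(1)$ whenever $\eta_n\to0$.
\end{itemize}
Then $\Prob\{T_n\in\widehat C_n(\alpha_n)\mid\cF_{n-1}\}\to1-\alpha$ in probability, and hence
\[
\lim_{n\to\infty}\Prob\{T_n\in\widehat C_n(\alpha_n)\}=1-\alpha .
\]
\end{theorem}

Part (a) holds for arbitrary event times and working models. If the algorithm is run at $J$ landmarks, the bound holds at all of them at once after replacing $x$ by $x+\log J$.

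Part (b) shows that this protection costs little when the working method is already accurate. Since $|p_i(\alpha_i)-\alpha|\le\varepsilon_i+|\alpha_i-\alpha|$, the mean absolute error of individual conditional coverage is at most three times that of the working method, plus $c(\sqrt n+\E V_n+K^2)/n$.

Part (c) concerns a single new subject. It does not ask the working intervals to be calibrated or to converge. Their miscoverage curve need only change little over stretches of about $\sqrt n$ subjects and have no jumps in the limit.

A lower bound must exclude rules that alternate between the empty set and the whole time axis, since these reach any average coverage without using the data. We do so through a reference cohort with $\ell=0$, $\tau=2$, $K=1$ and no covariates. Under the reference law $\Prob_0$, event times are iid uniform on $(1,2)$. Independently, each subject is censored at a uniform time in $(0,1)$ with probability $\pi=\Lambda/(2+2\Lambda)$, and is otherwise uncensored. Subjects reach the landmark in groups of $D+1$, and the groups are more than two time units apart, so that $D_n\le D$.

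\begin{theorem}[Optimality of the rate]\label{thm:lower}
Let $0\le D<n$, $V\ge\Lambda$ and $\beta>0$. Consider any procedure, possibly randomized, that issues a measurable prediction set for each subject from the data available on that date. Let $x_i$ be the Lebesgue measure of the part of $(1,2)$ outside the $i$th set, and suppose that
\begin{equation}\label{eq:nontrivial}
\frac1n\sum_{i=1}^n\E_0\{x_i(1-x_i)\}\ge\beta .
\end{equation}
Then there is a law satisfying Assumption~\ref{ass}, with $V_n\le V$ almost surely, under which the errors of this procedure satisfy
\[
\E\max_{m\le n}|Q_m|\ge c'\min\{n,\ \sqrt n+D+V\}.
\]
The constant $c'>0$ depends only on $g$ and $\beta$.
\end{theorem}

For large $n$, condition \eqref{eq:nontrivial} holds with $\beta=\alpha(1-\alpha)/2$ for any procedure whose conditional coverage under $\Prob_0$ tends to $1-\alpha$. By Theorem~\ref{thm:main}(b), it also holds for Algorithm~1 with candidates that are calibrated under $\Prob_0$. The rate in Theorem~\ref{thm:main}(a) is therefore minimax among such procedures, and the algorithm attains it without being tuned to $D_n$ or $V_n$.

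\section{Results in three scenarios}

\subsection{Scenario A: identically distributed subjects}

We first return to the setting of \citet{crs}, indexing their conditions by the size of the landmark risk set.

\begin{corollary}\label{cor}
Let the subjects be iid, with $C_i$ independent of $(T_i,\boldsymbol X_i,\boldsymbol{\mathcal Y}_{i,\ell})$ and $\Prob(C_i\ge\tau)\ge g$. Take $K=1$ and $D_n=0$. Let the candidates be the bootstrap prediction sets of \citet{crs}, fitted to the earlier subjects with a diverging number of replicates. Under their regularity conditions, the conclusions of Theorem~\ref{thm:main}(c) hold and $\alpha_n\to\alpha$ in probability.
\end{corollary}

Here censoring is independent of all the landmark information, as in the main text of that paper. Its supplement requires independence only from the event time, the baseline covariates and the limiting longitudinal summaries. The corollary shows that the added step has no effect in the limit when the cohort does not change.

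\subsection{Scenario B: drifting event and censoring distributions}

Pooled calibration can fail after a single change. Take no censoring and a fixed, strictly decreasing working survival curve. Let event times be independent, uniform on $(1,2)$ for the first $n/2$ subjects and uniform on $(2,3)$ afterwards. The bootstrap interval then tends to the central interval of the pooled earlier event times. For subject $(1+u)n/2$, with $0<u<1$, its miscoverage tends to $\min\{1,\alpha(1+u)/(2u)\}>\alpha$. Average coverage therefore stays below the nominal level.

Now let the event times be arbitrary and take $K=1$. By the triangle inequality,
\[
V_n\le\Lambda+\sum_{j=2}^n\int|\lambda_j-\lambda_{j-1}|\dnu .
\]
If the censoring distribution changes $J$ times, at unknown dates and in unknown ways, then $V_n\le(J+1)\Lambda$. The average coverage error of Algorithm~1 is thus $O_p(n^{-1/2})$ when $J+D_n=O(\sqrt n)$, and it vanishes whenever $J+D_n=o(n)$. Each subject whose bounded censoring hazard departs from this pattern, for example by depending on the event time, adds at most $2\Lambda$ to the bound on $V_n$.

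\subsection{Scenario C: censoring that depends on longitudinal markers}

Let $\boldsymbol Y_j(s)\in[0,1]^q$ be the latest values of $q\ge1$ markers, including measurements taken after the landmark. Suppose that $\lambda_j(s)=h\{s,\boldsymbol Y_j(s)\}$, where $h$ is unknown and $L$-Lipschitz in its second argument for the maximum norm. Use as states the $N^q$ cubes of side $1/N$.

The first occupant of a cell contributes at most one to the integrand of \eqref{eq:V}, and each later occupant contributes at most $L/N$. Hence
\[
V_n\le\Lambda(N^q+nL/N).
\]
With $N=\lceil n^{1/(q+1)}\rceil$, the average coverage error is $O_p(n^{-1/(q+1)})+D_n/n$. For one marker the first term is the root-$n$ rate, obtained with neither a parametric censoring model nor any model for the event times.

\section{Conclusions}

We have shown that landmark PIs can be calibrated without identically distributed subjects, a common censoring distribution or a convergent working model. The optimal order of the average coverage error is $n^{-1/2}+(D_n+V_n)/n$. Drift in the event times does not enter this rate, and drift in censoring enters only linearly.

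The results have three limitations. First, for arbitrary sequences the guarantee concerns the proportion of subjects covered; the statement about one subject needs (C1)--(C3). Second, the analyst must specify $g$, and $V_n$ is not observable, so informative censoring remains a threat in proportion to $V_n/n$. Third, we chose $F$ to obtain the exact order of the error. Its values can be negative and the resulting constants may be large. We have not studied the method by simulation, and finding a weight function with small constants is the natural next step.

\begin{thebibliography}{99}\small
\bibitem[Angelopoulos et~al.(2023)]{pid} Angelopoulos, A.~N., Cand\`es, E.~J. and Tibshirani, R.~J. (2023). Conformal PID control for time series prediction. \emph{Advances in Neural Information Processing Systems} 36.
\bibitem[Angelopoulos et~al.(2024)]{abb} Angelopoulos, A.~N., Barber, R.~F. and Bates, S. (2024). Online conformal prediction with decaying step sizes. \emph{International Conference on Machine Learning}.
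\bibitem[Bladt(2026)]{bladt} Bladt, M. (2026). Conformal prediction regions for dependent censored lifetimes. arXiv:2610.24911.
\bibitem[Cand\`es et~al.(2023)]{candes} Cand\`es, E., Lei, L. and Ren, Z. (2023). Conformalized survival analysis. \emph{Journal of the Royal Statistical Society, Series B} 85, 24--45.
\bibitem[Carvisiglia et~al.(2026)]{crs} Carvisiglia, L., Ranciati, S. and Signorelli, M. (2026). Dynamic prediction intervals for survival times. arXiv:2609.10409.
\bibitem[Davidov et~al.(2025)]{davidov} Davidov, H., Feldman, S., Shamai, G., Kimmel, R. and Romano, Y. (2025). Conformalized survival analysis for general right-censored data. \emph{International Conference on Learning Representations}.
\bibitem[Ding et~al.(2025)]{ding} Ding, T., Gibbs, I. and Tibshirani, R.~J. (2025). Calibrated multi-level quantile forecasting. arXiv preprint.
\bibitem[Gibbs and Cand\`es(2021)]{gibbs} Gibbs, I. and Cand\`es, E. (2021). Adaptive conformal inference under distribution shift. \emph{Advances in Neural Information Processing Systems} 34.
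\bibitem[Keane and O'Brien(1994)]{keane} Keane, M.~S. and O'Brien, G.~L. (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation} 4, 213--219.
\bibitem[Liang et~al.(2026)]{liang} Liang, J., Ren, Z. and Chen, Y. (2026). Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.
\bibitem[Mao(2026)]{mao} Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.
\bibitem[Nacu and Peres(2005)]{nacu} Nacu, \c{S}. and Peres, Y. (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15, 93--115.
\bibitem[Neu and Bart\'ok(2013)]{neu} Neu, G. and Bart\'ok, G. (2013). An efficient algorithm for learning with semi-bandit feedback. \emph{Algorithmic Learning Theory}.
\bibitem[Qin et~al.(2025)]{qin} Qin, J., Piao, J., Ning, J. and Shen, Y. (2025). Conformal predictive intervals in survival analysis: a resampling approach. \emph{Biometrics} 81, ujaf063.
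\bibitem[Robins and Rotnitzky(1992)]{robins} Robins, J.~M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.
\bibitem[Sesia and Svetnik(2025)]{sesia} Sesia, M. and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. \emph{International Conference on Machine Learning}.
\bibitem[Signorelli et~al.(2021)]{prc} Signorelli, M. et al. (2021). Penalized regression calibration: a method for the prediction of survival outcomes using complex longitudinal and high-dimensional data. \emph{Statistics in Medicine} 40, 6178--6196.
\bibitem[Smith(1957)]{smith} Smith, O.~J.~M. (1957). Closer control of loops with dead time. \emph{Chemical Engineering Progress} 53, 217--219.
\bibitem[Wang et~al.(2025)]{wzs} Wang, B., Zecchin, M. and Simeone, O. (2025). Mirror online conformal prediction with intermittent feedback. arXiv preprint.
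\bibitem[Wang et~al.(2026)]{haps} Wang, Y., Levis, A.~W., Yang, S. and Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\textbf{Supplementary material}\end{center}

\section{Validity of the proposed method}

Throughout, $c$ denotes a constant depending only on $g$ and $f$, whose value may change between lines. For a sequence $A$, we write $\Delta A_j=A_j-A_{j-1}$.

\subsection{A bounded unbiased estimate of an inverse probability}

\begin{lemma}\label{lem:F}
The polynomials $P_d$ exist and are unique, and the series \eqref{eq:F} converges uniformly. Extend $F$ to $x\in[0,1]^{\mathbb N}$ by $F(x)=\E F(B)$, where the $B_r$ are independent Bernoulli$(x_r)$ variables. Then $F$ is affine in each coordinate, $F(p,p,\ldots)=1/p$ for $p\in[g,1]$, and there are constants $\gamma_r\ge0$ with
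\[
|F(x)-F(x')|\le\sum_{r\ge1}\gamma_r|x_r-x'_r|,\qquad \Gamma:=\sum_{r\ge1}r\gamma_r<\infty .
\]
\end{lemma}

\begin{proof}
The Bernstein operator $\mathcal BP(p)=\E P\{\mathrm{Bin}(d^4,p)/d^4\}$ maps the polynomials of degree at most $d$ into themselves. On this space, Markov's inequality $\|P'\|\le2d^2\|P\|$ holds for the supremum norm on $[0,1]$. Taylor's formula therefore gives
\[
\|\mathcal BP-P\|\le\frac{\|P''\|}{8d^4}\le\frac{\|P\|}{2}.
\]
Thus $\mathcal B$ is invertible on this space, and $P_d=\mathcal B^{-1}\mathcal T_d$ satisfies $\|P_d\|\le2$.

The $f_d$ are the cosine coefficients of the smooth periodic function $\theta\mapsto f\{(1+\cos\theta)/2\}$, so they decay faster than any power of $d$. Hence \eqref{eq:F} converges uniformly, and $F(p,p,\ldots)=\sum_df_d\mathcal T_d(p)=f(p)$.

The extension of the $d$th term involves only the first $d^4$ coordinates. It is affine in each of them, with slope at most $4|f_d|$ in absolute value. We can therefore take $\gamma_r=4\sum_{d:\,d^4\ge r}|f_d|$, and then $\Gamma\le4\sum_dd^8|f_d|<\infty$.
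\end{proof}

\subsection{Error of the weighted miscoverage count}

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, $\widehat Q_m-Q_m=M_m+A_m-R_m$ for $(\cF_m)$-adapted processes that start at zero and have the following properties.
\begin{itemize}
\item[\textup{(i)}] $M$ is a martingale with $|\Delta M_j|\le g^{-1}+\Gamma(1+\Lambda)$.
\item[\textup{(ii)}] $\sum_{j\le m}|\Delta A_j|\le\Gamma V_m$, and $\sum_{m'<j\le m}|\Delta A_j|\le\Gamma(V_m-V_{m'}+K\Lambda)$ for $m'<m$.
\item[\textup{(iii)}] $|R_m|\le\Gamma\min(V_m,K\Lambda)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Completed weights.} For $i\le m$, let $U_{i,r,m}$ be the set of $s\in(\ell,\Tstar_i)$ such that fewer than $r$ of the subjects $i+1,\ldots,m$ occupy $(s,y_i(s))$. These are the times that flag $r$ has not yet examined. Define
\[
\bar B_{i,r,m}=B_{i,r,m}\exp\Bigl(-\int_{U_{i,r,m}}\lambda_i\dnu\Bigr),\qquad
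\bar W_{i,m}=\delta_iF(\bar B_{i,1,m},\bar B_{i,2,m},\ldots).
\]
Put $\psi_i=e_i-\alpha$, which is $\cG_i$-measurable and satisfies $|\psi_i|\le1$. With $R_m=\sum_{i\le m}\psi_i(\bar W_{i,m}-W_{i,m})$, we have
\begin{equation}\label{eq:completed}
\widehat Q_m-Q_m+R_m=\sum_{i\le m}\psi_i(\bar W_{i,m}-1).
\end{equation}
Let $G_i=\exp(-\int_\ell^{T_i}\lambda_i\dnu)=\Prob(\delta_i=1\mid\cG_i)$, which lies in $[g,1]$. If $\delta_i=1$, then $\bar B_{i,r,i}=G_i$ for every $r$. Lemma~\ref{lem:F} gives $\bar W_{i,i}=\delta_i/G_i$.

\emph{The effect of one later subject.} Fix $i<j$. Let $I_r$ be the set of $s\in(\ell,T_j)$ at which $i$ is the $r$th predecessor of $j$. These sets are disjoint and $\cG_j$-measurable, and they are empty for $r>j-i$. Also,
\[
I_r\subset U_{i,r,j-1},\qquad U_{i,r,j}=U_{i,r,j-1}\setminus\{I_r\cap(\ell,\Tstar_j)\}.
\]
Define a $\cG_j$-measurable path in $[0,1]^{\mathbb N}$ by
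\[
x_r(s)=\bar B_{i,r,j-1}\exp\Bigl(\int_{I_r\cap(\ell,s)}\lambda_i\dnu\Bigr).
\]
Then $\bar B_{i,r,j}=x_r(\Tstar_j)$, except when $\delta_j=0$ and $C_j\in I_r$, in which case $\bar B_{i,r,j}=0$. The exception occurs for at most one $r$.

Set $H_{ij}(s)=\delta_i\,x_r(s)\,\partial_rF(x(s))$ for $s\in I_r$, and $H_{ij}(s)=0$ outside $\bigcup_rI_r$. Only finitely many coordinates of $x$ vary, and they are continuous and monotone because $\nu$ is atomless. We apply the chain rule up to $\Tstar_j$. For the possible final drop to zero, we use that $F$ is affine in that coordinate. This gives
\begin{equation}\label{eq:step}
\bar W_{i,j}-\bar W_{i,j-1}=\int_\ell^{\Tstar_j}H_{ij}\lambda_i\dnu-(1-\delta_j)H_{ij}(\Tstar_j).
\end{equation}
On $I_r$ we have $|H_{ij}|\le\gamma_r$. At a given $s$, subject $j$ has at most one $r$th predecessor, so $\sum_{i<j}|H_{ij}(s)|\le\Gamma$.

\emph{Martingale and drift.} By \eqref{eq:step}, the $j$th increment of \eqref{eq:completed} is $\Delta M_j+\Delta A_j$, where
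\begin{align*}
\Delta M_j&=\psi_j\Bigl(\frac{\delta_j}{G_j}-1\Bigr)+\sum_{i<j}\psi_i\Bigl\{\int_\ell^{\Tstar_j}H_{ij}\lambda_j\dnu-(1-\delta_j)H_{ij}(\Tstar_j)\Bigr\},\\
\Delta A_j&=\sum_{i<j}\psi_i\int_\ell^{\Tstar_j}H_{ij}(\lambda_i-\lambda_j)\dnu .
\end{align*}
Given $\cG_j$, both terms in braces have mean
\[
\int_\ell^{T_j}H_{ij}(s)\lambda_j(s)\Prob(C_j\ge s\mid\cG_j)\,\nu(\mathrm ds),
\]
by Assumption~\ref{ass}. Hence $\E(\Delta M_j\mid\cG_j)=0$. The bound on $\sum_i|H_{ij}|$ completes the proof of (i).

\emph{Counting within a cell.} Fix a cell $(s,y)$. Let $h_1,\ldots,h_N$ be the values $\lambda_j(s)$ of its successive occupants among subjects $1,\ldots,m$. Put $h_0=0$ and $v(s,y)=\sum_{t=1}^N|h_t-h_{t-1}|$. By \eqref{eq:V},
\[
V_m=\sum_y\int v(s,y)\,\nu(\mathrm ds).
\]
The sum $\sum_{j\le m}|\Delta A_j|$ is at most the same sum and integral applied to
\[
\sum_r\gamma_r\sum_{t=r+1}^N|h_t-h_{t-r}|\le\sum_rr\gamma_r\,v(s,y)=\Gamma v(s,y).
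\]
This proves the first bound in (ii).

For the second bound, keep only the occupants $t$ that come after subject $m'$. The terms for which occupant $t-r$ also comes after $m'$ sum to at most $r$ times the contribution of the cell to $V_m-V_{m'}$. At most $r$ other terms remain, and each is at most one. Multiplying by $\gamma_r$, summing over $r$ and $y$, and integrating gives the claim.

Finally, Lemma~\ref{lem:F} and $1-e^{-u}\le u$ give
\[
|R_m|\le\sum_r\gamma_r\sum_{i\le m}\int_{U_{i,r,m}}\lambda_i\dnu .
\]
An occupant $i$ of $(s,y)$ has $s\in U_{i,r,m}$ exactly when it is among the last $r$ occupants. Since every $h_t$ is at most $\min\{v(s,y),1\}$, (iii) follows.
\end{proof}

\subsection{Coverage of the sequential intervals}

Write $E_m=\widehat Q_m-Q_m$. By Step 3 of the algorithm,
\begin{equation}\label{eq:Z}
Z_i=Q_{i-1}+E_{m(i)}+\sum_{m(i)<j<i}(\alpha_j-e_j),
\end{equation}
and for $i\le n$ the last sum is at most $D_n$ in absolute value. By induction, $\alpha_i$ is $\cF_{m(i)}$-measurable. In particular, $\E(e_i\mid\cF_{i-1})=p_i(\alpha_i)$.

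\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Theta=2\sqrt n+D_n+\max_{m\le n}|E_m|$ and $i\le n$. If $Q_{i-1}\ge\Theta$, then \eqref{eq:Z} gives $Z_i\ge2\sqrt i$. Hence $\alpha_i=0$, $e_i=0$ and $Q_i<Q_{i-1}$. If $Q_{i-1}\le-\Theta$, then similarly $\alpha_i=1$, $e_i=1$ and $Q_i>Q_{i-1}$. The increments of $Q$ are at most one in absolute value, so Proposition~\ref{prop} gives
\[
\max_{m\le n}|Q_m|\le\Theta+1\le2\sqrt n+1+D_n+2\Gamma V_n+\max_{m\le n}|M_m| .
\]
By the maximal Azuma--Hoeffding inequality, $\max_{m\le n}|M_m|\le c\sqrt{nx}$ with probability at least $1-2e^{-x}$. By Doob's inequality, its mean is at most $c\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $u_i=\alpha_i-\alpha$ and $\Xi_m=\sum_{j\le m}(e_j-\alpha_j)+M_m+A_m$. Then
\[
\bar Z_i:=Z_i+R_{m(i)}=\sum_{j<i}u_j+\Xi_{m(i)} .
\]
Split $\Delta\Xi_j=\zeta_j+\xi_j$, where $\zeta_j=e_j-p_j(\alpha_j)+\Delta M_j$. Then $\E(\zeta_j\mid\cF_{j-1})=0$, $|\zeta_j|\le c$ and $|\xi_j|\le\varepsilon_j+|\Delta A_j|$.

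Let $\Phi_b(z)=z^2/(2b)$ for $|z|\le b$, and $\Phi_b(z)=|z|-b/2$ otherwise. This function is nonnegative and non-increasing in $b$. Its derivative in $z$ is $z/b$ truncated to $[-1,1]$. Starting from $\Phi_1(\bar Z_1)=0$, we pass from $\Phi_{\sqrt i}(\bar Z_i)$ to $\Phi_{\sqrt{i+1}}(\bar Z_{i+1})$ in three moves.

First, we add $u_i$ to the argument. If $u_i\ne0$, then $u_i$ and $Z_i$ have opposite signs, and $|u_i|\le|Z_i|/\sqrt i-1\le|Z_i|-\sqrt i$. Suppose that $\sqrt i\ge2\Gamma K\Lambda$, so that $|R_{m(i)}|\le\sqrt i/2$. Every point between $\bar Z_i$ and $\bar Z_i+u_i$ then has the sign of $Z_i$ and absolute value at least $\sqrt i/2$. Thus $\Phi_{\sqrt i}$ falls by at least $|u_i|/2$. There are at most $cK^2$ smaller indices $i$, and at each of them $\Phi_{\sqrt i}$ rises by at most $|u_i|\le1$.

Second, we raise $b$ from $\sqrt i$ to $\sqrt{i+1}$, which cannot increase $\Phi$.

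Third, we add $\Delta\Xi_j$ for $j=m(i)+1,\ldots,m(i+1)$, one at a time. Before $\Delta\Xi_j$ is added, the argument is $z=u_1+\cdots+u_i+\Xi_{j-1}$. It is $\cF_{j-1}$-measurable, because $m(i)\le j-1$. Since $b\ge\sqrt j$,
\[
\Phi_b(z+\Delta\Xi_j)-\Phi_b(z)\le\Phi_b'(z)\zeta_j+\frac{\zeta_j^2}{2\sqrt j}+|\xi_j| ,
\]
and the first term on the right has mean zero.

We stop after adding $u_n$ and take expectations. The final value of $\Phi$ is nonnegative, so Proposition~\ref{prop}(ii) gives
\[
0\le-\frac12\sum_{i\le n}\E|u_i|+cK^2+c\sqrt n+\sum_{j\le n}\E\varepsilon_j+\Gamma\E V_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
\emph{Local increments.} Let $\Omega_n$ be the maximum of $|E_m-E_{m'}|$ over $m,m'\le n$ with $|m-m'|\le\lceil\sqrt n\rceil$. By the Azuma--Hoeffding inequality and a union bound, the contribution of $M$ is $O_p(n^{1/4}\sqrt{\log n})$. Proposition~\ref{prop}(ii)--(iii) and (C1) then give $\Omega_n=o_p(\sqrt n)$.

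Put $\omega_n=2D_n+2\Omega_n=o_p(\sqrt n)$, and take $n$ large enough that $D_n\le\sqrt n$. For $i<i'\le n$ we have $m(i')-m(i)\le i'-i+D_n$, so \eqref{eq:Z} implies
\begin{equation}\label{eq:local}
\Bigl|Z_{i'}-Z_i-\sum_{j=i}^{i'-1}(e_j-\alpha)\Bigr|\le\omega_n\Bigl(1+\frac{i'-i}{\sqrt n}\Bigr).
\end{equation}

\emph{Boundedness.} Suppose that $\omega_n\le\min(\alpha,1-\alpha)\sqrt n$ and that $Z_{i'}>2\sqrt n$ for some $i'\le n$. Let $i$ be the last earlier index with $Z_i\le2\sqrt n$, which exists because $Z_1=0$. Then $e_j=0$ for $i<j<i'$, so the sum in \eqref{eq:local} is at most $1-\alpha(i'-i)$. It follows that $Z_{i'}\le2\sqrt n+1+\omega_n$. The lower bound is symmetric. Hence, with probability tending to one,
\begin{equation}\label{eq:bounded}
\max_{i\le n}|Z_i|\le4\sqrt n .
\end{equation}

\emph{The last subject.} Let $z_j=Z_j/\sqrt j$ and $\phi(z)=p_n\{\kappa(z)\}-\alpha$. The function $\phi$ is non-increasing, and we must show that $\phi(z_n)\to0$ in probability. Fix $\eta>0$ and let $i_0=n-\lfloor9\sqrt n/\eta\rfloor$. Combine \eqref{eq:local}, Doob's inequality for the martingale differences $e_j-p_j(\alpha_j)$, and (C2). Uniformly over $i_0\le i<n$, this gives
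\begin{equation}\label{eq:window}
Z_n-Z_i=\sum_{j=i}^{n-1}\phi(z_j)+o_p(\sqrt n).
\end{equation}
If $\phi(z_j)>\eta$ for all $i_0\le j<n$, then $Z_n-Z_{i_0}\ge9\sqrt n-o_p(\sqrt n)$. By \eqref{eq:bounded}, this has probability tending to zero.

Otherwise, let $i$ be the last index in this range with $\phi(z_i)\le\eta$. Then \eqref{eq:window} gives $Z_n\ge Z_i-o_p(\sqrt n)$. Since $i_0/n\to1$, \eqref{eq:bounded} yields $z_n\ge z_i-o_p(1)$. Monotonicity of $\phi$, the Lipschitz property of $\kappa$ and (C3) now give $\phi(z_n)\le\eta+o_p(1)$.

The symmetric argument gives $\phi(z_n)\ge-\eta-o_p(1)$. As $\eta$ was arbitrary, $p_n(\alpha_n)\to\alpha$ in probability. The marginal statement follows by bounded convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let the filtration be generated by the landmark data, the event and censoring times, and the bootstrap draws, with the draws for subject $i$ included in $\cF_{i-1}$. Assumption~\ref{ass} holds, after breaking ties if necessary, and $V_n\le\Lambda$. This gives (C1).

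We use two facts from Section~3.3 of the supplement of \citet{crs}. First, the empirical distribution function of the bootstrap scores converges uniformly in probability to a continuous distribution function $H_\ell$. Second, the fitted score of a new subject differs by $o_p(1)$ from a variable that has distribution function $H_\ell$ and depends on that subject alone.

By the second fact and the uniform continuity of $H_\ell$, the conditional distribution function of the fitted score given $\cF_{i-1}$ also converges uniformly in probability to $H_\ell$. The set $\widehat C_i(a)$ consists of the times whose fitted score lies between the bootstrap quantiles at $a/2$ and $1-a/2$. By the first fact, $H_\ell$ takes the values $a/2+o_p(1)$ and $1-a/2+o_p(1)$ at these quantiles, uniformly in $a$. Hence $\varepsilon_i\to0$ in probability, and therefore in mean.

Conditions (C2) and (C3) follow, so Theorem~\ref{thm:main}(c) applies. Finally, $|\alpha_n-\alpha|\le\varepsilon_n+|p_n(\alpha_n)-\alpha|\to0$ in probability.
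\end{proof}

\section{Optimality of the coverage rate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu$ be $\Lambda$ times Lebesgue measure on $(0,1)$, and include the randomization of the procedure in $\cF_0$. In every law below, given $\cG_i$, subject $i$ is uncensored with a probability $G_i\in[1-2\pi,1]$ and is otherwise censored at a uniform time in $(0,1)$. The hazard with respect to Lebesgue measure is then at most $2\pi/(1-2\pi)=\Lambda$, so Assumption~\ref{ass} holds. If $G_i=1-\pi$ for all but $v$ subjects, then $V_n\le\Lambda(1+2v)$. We obtain each term of the bound separately.

\emph{The term $\sqrt n$.} Work under $\Prob_0$, and condition on all observed records and on the randomization. The errors of the censored subjects are then independent Bernoulli$(x_i)$ variables. Thus $Q_n$ has conditional variance
\[
\sigma^2=\sum_{i\le n}(1-\delta_i)x_i(1-x_i)\le n/4,
\]
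and its conditional fourth central moment is at most $3\sigma^4+\sigma^2$. For a centred variable $Y$ and a constant $a$, we have $\E|Y+a|\ge\E|Y|/2$, and H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$. Therefore
\[
\E_0|Q_n|\ge\E_0\frac{\sigma^2}{2\sqrt{3\sigma^2+1}}\ge\frac{\E_0\sigma^2}{4\sqrt n}\ge\frac{\pi\beta\sqrt n}{4}.
\]
The last step uses \eqref{eq:nontrivial} and the independence of $\delta_i$ and $x_i$.

\emph{The term $D$.} Write $\mathcal C_i$ for the $i$th prediction set, and define densities on $(1,2)$ by
\[
\rho_i^\pm(t)=1\pm\frac\pi2\bigl(\I\{t\notin\mathcal C_i\}-x_i\bigr).
\]
An event time drawn from $\rho_i^\pm$ falls outside $\mathcal C_i$ with probability $x_i\pm(\pi/2)x_i(1-x_i)$.

The first $n$ subjects form at most $2n/(D+1)$ groups. By \eqref{eq:nontrivial}, the sum of $\E_0\{x_i(1-x_i)\}$ over one of these groups is at least $\beta(D+1)/2$. Define $\Prob_\pm$ by drawing the event times of that group from $\rho_i^\pm$ and leaving everything else as under $\Prob_0$.

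The sets for the group are issued before any of its follow-up is seen, so their law is unchanged. If $m\le n$ is its last subject, then $\E_+Q_m-\E_-Q_m\ge\pi\beta(D+1)/2$. One of the two laws therefore has $\E|Q_m|\ge\pi\beta(D+1)/4$. Both have $V_n\le\Lambda$.

\emph{The term $V$.} Let $v=\min\{n,\lfloor(V-\Lambda)/(2\Lambda)\rfloor\}$, and select the $v$ indices with the largest values of $\E_0\{x_i(1-x_i)\}$. These values sum to at least $\beta v$. Define new laws $\Prob_\pm$ by drawing $T_i$ from $\rho_i^\pm$ at the selected indices and setting
\[
G_i=\frac{1-\pi}{\rho_i^\pm(T_i)}\in[1-2\pi,1].
\]
Both laws have $V_n\le V$.

Given the past, a selected subject is observed to have an event at $t\in(1,2)$ with density $1-\pi$. With the remaining probability $\pi$, it is censored at a uniform time in $(0,1)$. This is the same as under $\Prob_0$, so the observed records and all the prediction sets have the same joint law under $\Prob_0$, $\Prob_+$ and $\Prob_-$. Hence $\E_+Q_n-\E_-Q_n\ge\pi\beta v$, and one of the two laws has $\E|Q_n|\ge\pi\beta v/2$.

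The largest of the three bounds is at least $c'\min\{n,\sqrt n+D+V\}$, for some $c'>0$ depending only on $g$ and $\beta$.
\end{proof}

\end{document}
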